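# Rectifier Networks and Quantum Entanglement: The Min-Cut Governs the Schmidt Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine, Yakira, Cohen and Shashua tied the entanglement of a convolutional arithmetic circuit to a min-cut whose capacities are its channel numbers. Their experiments suggested that the same principle governs networks with ReLU activations and max pooling. We prove a min-cut theorem for such networks. Their Schmidt number is usually infinite, so we study the decay of the Schmidt coefficients $\lambda_k$.

We first determine the decay exponent of every continuous piecewise linear function. We then show that a ReLU network on any directed acyclic graph with min-cut $\kappa$ satisfies $\lambda_k=O(k^{-1-1/\kappa})$. The Rényi entropy of its classification decision is at most $2\kappa\log\frac1{2\alpha-1}+O(1)$ as $\alpha\downarrow\frac12$. Both bounds are attained on an open set of parameters. For convolutional networks with shared kernels and $2\times2$ max pooling, the relevant cut is that of Levine et al., with channel numbers added instead of multiplied. Here our upper and lower bounds differ by at most four channels per layer.

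## 1 Introduction

The architecture of a deep network limits the dependencies it can model between different regions of its input. Levine et al. (2017) made this precise for the number of channels per layer. They wrote a convolutional arithmetic circuit (ConvAC) as a Tensor Network, and bounded its Schmidt number across any partition of the input by a multiplicative min-cut. The bound is attained when all channel numbers are powers of one integer. This led to a design rule: short-range dependencies call for wide early layers, and long-range dependencies call for wide late layers.

The rule was intended for networks with ReLU activations and max pooling, and for these the evidence was experimental. Two obstacles stand in the way of a proof. Such networks are not multilinear, so they have no comparable Tensor Network. Moreover, the Schmidt number does not see their channel numbers, since the single unit $\max(x-y,0)$ already has infinite Schmidt number.

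In this work we show that the min-cut can be read from the rate at which the Schmidt coefficients decay. There are three main results.

1. For every continuous piecewise linear function, $\lambda_k=k^{-\beta+o(1)}$, where $\beta$ is given by an explicit formula in the local geometry of the function (theorem 1).
2. For a ReLU network on any graph, the smallest exponent that the weights can produce is exactly $1+1/\kappa$, where $\kappa$ is a min-cut of the graph. The entropy of the network's decision diverges at a maximal rate proportional to $\kappa$ (theorem 3). No arithmetic condition on the widths is needed.
3. Both laws hold for shared convolutions with max pooling, up to a constant number of channels per layer (theorem 4).

Quantum max-flow min-cut theorems, and counterexamples to them, are known for multilinear networks (Cui et al., 2016; Hastings, 2017; Yu, 2021; Gesmundo et al., 2022). Analyses of separation rank in deep learning have likewise relied on polynomial models (Cohen and Shashua, 2017; Levine et al., 2019; Razin et al., 2023). Cohen and Shashua (2016) treated rectifier networks through the ranks of their restrictions to finite grids, in order to study depth efficiency.

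Closer to our setting, Paul (2025) bounds the entanglement entropy of a neural state of many spins by its number of nonlinearities, times a logarithm. That bound assumes analyticity and excludes ReLU. Wang et al. (2026) study the entanglement generated by a nonlinear decoder acting on two separate encodings. To our knowledge, no sharp relation between the entanglement spectrum of a rectifier network and its architecture was previously known.

Several of our tools are borrowed. Kernels with a homogeneous singularity on the diagonal are classical (Birman and Solomyak, 1977), and our dyadic decomposition is that of hierarchical matrices (Hackbusch, 1999). The added difficulty here is a nested family of singularities, some of which do not contribute to the spectrum. We tell them apart by finite differences, as in the construction of box splines (de Boor et al., 1993). The counting of real-valued messages follows Abelson (1980), and our cuts in general graphs are the trek separators of Sullivant et al. (2010). The entropy calculation resembles that of Lebesgue constants of polyhedra (see Liflyand, 2006).

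Sec. 2 gives definitions, and sec. 3 determines the spectrum of a piecewise linear function. Sec. 4 presents the min-cut theorems and their implications, and sec. 5 concludes. Proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 Measures of Entanglement

Let $(A,B)$ be a partition of $n$ real inputs. Write $z=(x,y)\in\mathbb R^A\times\mathbb R^B$, and let $z$ range over a closed box $\Omega$ with nonempty interior. A function $F\in L^2(\Omega)$ has a Schmidt decomposition
$$F(x,y)=\sum_{k\ge1}\lambda_k(F)\,\psi_k^A(x)\,\psi_k^B(y),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,$$
with orthonormal families $\psi_k^A$ and $\psi_k^B$. The Schatten norms and the Rényi entanglement entropies of $F$ are
$$\|F\|_p=\Big(\sum_k\lambda_k^p\Big)^{1/p},\qquad S_\alpha(F)=\frac1{1-\alpha}\log\sum_k\Big(\frac{\lambda_k}{\|F\|_2}\Big)^{2\alpha}.$$
We let $\mathrm{sep}_\varepsilon(F)$ be the least number of products $a(x)b(y)$ whose sum is within $\varepsilon$ of $F$ in $L^2$.

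We use four standard facts.

- **(F1)** $\lambda_{1+\sum k_i}(\sum F_i)\le\sum\lambda_{1+k_i}(F_i)$, and $\|\cdot\|_p$ is a norm for $p\ge1$.
- **(F2)** Restriction to a product set increases no $\lambda_k$, and translations change none. Invertible linear changes of $x$ and of $y$ multiply all $\lambda_k$ by one constant. So does adjoining bounded variables on which $F$ does not depend.
- **(F3)** If several functions have pairwise disjoint supports both in $x$ and in $y$, the coefficients of their sum are the union of their coefficients.
- **(F4)** An affine function has at most two nonzero coefficients.

Positive constants $c,C$ may depend on the network, its parameters and $\Omega$. They never depend on $k$ or $p$.

### 2.2 Rectifier Networks

A *network* is a finite sequence of *units*. Each unit is the maximum of finitely many affine functions, called its *pieces*, of the inputs and of earlier units. This covers ReLU, leaky ReLU, convolutions, skip connections, and max and average pooling. Every continuous piecewise linear function is a unit of some network (Arora et al., 2018).

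A binary classifier computes a *score* $g$, which is an affine function of the inputs and units. We study the *rectified score* and the *decision*,
$$f=g^+=\max(g,0),\qquad \chi=\mathbf 1[g>0].$$
We regard $f$ as the last unit of the network.

## 3 The Entanglement Spectrum of a Piecewise Linear Function

### 3.1 Corners

Fix a network and a point $z$. A piece is *active* at $z$ if it attains the maximum in its unit. Points with the same active pieces form a *cell*, and there are finitely many cells.

Deleting the inactive pieces and all constant terms gives the *derivative network*. Its units $h'$ satisfy $h(z+\zeta)=h(z)+h'(\zeta)$ for small $\zeta$. Let $T$ be the set of $\zeta$ at which, in every unit of the derivative network, all pieces take the same value. By induction on the units, $T$ is a linear subspace, each $h'$ is linear on it, and $h'(\zeta+t)=h'(\zeta)+h'(t)$ for $t\in T$. Put
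$$j=n-\dim T,\qquad d=\dim T-\dim(T\cap\mathbb R^A)-\dim(T\cap\mathbb R^B).$$
Informally, $j$ counts the independent kinks that meet at $z$, and $d$ counts those that couple the two sides.

The images of $\mathbb R^A$ and $\mathbb R^B$ span $\mathbb R^n/T$ and intersect in dimension $d$. In particular $d\le j$. We can therefore choose linear coordinates $x=(u,x',x'')$ and $y=(v,y',y'')$ centered at $z$, with $u,v\in\mathbb R^d$, in which the quotient map is $(u-v,x',y')\in\mathbb R^j$. Near $z$, any unit $F$ has the form
$$F=\text{affine}+\varphi(u-v,x',y'),\tag{1}$$
where $\varphi:\mathbb R^j\to\mathbb R$ is continuous, piecewise linear and positively homogeneous of degree one.

**Definition.** The point $z$ is a *corner* of $F$ if $j\ge1$ and some finite linear combination of translates of $\varphi$ is nonzero and compactly supported.

The function $\varphi$ is determined only up to a linear term. This does not affect the definition, since two further differences remove such a term. Lemma 8 gives one explicit combination that decides whether $z$ is a corner. The answer, like $j$ and $d$, depends only on the cell of $z$.

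### 3.2 The Decay Exponent

To each point we assign
$$\beta(z)=1+\frac{2+j-d}{2d},\tag{2}$$
with $\beta(z)=\infty$ if $d=0$.

We say that $\Omega$ is in *general position* if every cell whose closure meets $\Omega$ meets the interior of $\Omega$. Among the dilations of a box about its center, each cell excludes at most one, so all but finitely many are in general position.

**Theorem 1.** *Let $F$ be any unit of any network, and let $\Omega$ be in general position. Let $\beta$ be the minimum of $\beta(z)$ over the corners of $F$ in the interior of $\Omega$, with $\beta=\infty$ if there are none. For every $0<\rho<\beta$ we have $\lambda_k(F)\le C_\rho k^{-\rho}$. If $\beta<\infty$, then also $\lambda_k(F)\ge ck^{-\beta}$, and hence*
$$\lambda_k(F)=k^{-\beta+o(1)}.$$

*Proof.* See appendix B.1.

For example, $\sum_{l\le m}(x_l-y_l)^+$ has $m$ kinks through the origin. For $m\ge2$ they do not form a corner, and $\beta=2$ for all $m$. In $\big(x_m-y_m+\sum_{l<m}(x_l-y_l)^+\big)^+$ the $m$ kinks do form a corner, and $\beta=1+1/m$.

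## 4 How Channel Numbers Control the Entanglement of a Rectifier Network

### 4.1 Bounds on the Entanglement Spectrum

We call a network *$m$-split* if its units can be divided between two sides, one holding $x$ and the other $y$, so that at most $m$ inputs and units are read by the opposite side. These are its *messages*. They may travel in both directions and in any number of rounds.

**Theorem 2.** *An $m$-split network with $m\ge1$ satisfies*
$$\lambda_k(f)\le Ck^{-1-1/m},\qquad \|\chi\|_p^p\le C(p-1)^{-m}\quad(1<p\le2).\tag{3}$$

*Proof.* See appendix B.2.

The exponents in eq. 3 do not depend on the weights, the depth, or the number of units on either side. We now show that the reverse bounds
$$\lambda_k(f)\ge ck^{-1-1/m},\qquad \|\chi\|_p^p\ge c(p-1)^{-m}\quad(1<p\le2)\tag{4}$$
are reached when $m$ is a min-cut.

### 4.2 A Rectifier Network as a Graph

Consider a directed acyclic graph whose sources are the inputs and which has a single sink $o$. Every non-input vertex computes $h_v=(b_v+\sum_{u\to v}W_{vu}h_u)^+$, and $f=h_o$.

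A *cut* is a pair $(S_A,S_B)$ of vertex sets such that no vertex can be reached both from $A$ by a directed path avoiding $S_A$ and from $B$ by a directed path avoiding $S_B$. Endpoints count as part of a path. Let $\kappa$ be the minimum of $|S_A|+|S_B|$. It can be computed by one ordinary max-flow.

**Theorem 3.** *Suppose $\kappa\ge1$. Eq. 3 holds with $m=\kappa$ for all weights and biases. Eq. 4 holds with $m=\kappa$ on an open set of parameters that contains a choice of biases for almost every choice of weights. On this set,*
$$\lambda_k(f)=\Theta\big(k^{-1-1/\kappa}\big),\qquad \mathrm{sep}_\varepsilon(f)=\Theta\big(\varepsilon^{-2\kappa/(\kappa+2)}\big),$$
$$S_\alpha(\chi)=2\kappa\log\frac1{2\alpha-1}+O(1)\quad\text{as }\alpha\downarrow\tfrac12 .$$

*Proof.* See appendix B.3.

The open set cannot be enlarged to almost all parameters, because large biases make the whole network affine on $\Omega$. This parallels the incomplete depth efficiency of rectifier networks found by Cohen and Shashua (2016).

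### 4.3 Shared Convolutions with Max Pooling

We turn to the networks used in the experiments of Levine et al. As in their theory, the outputs of the representation layer serve as inputs.

Take a complete $w$-ary tree with $w^L$ leaves, where $w\ge2$ is the size of the pooling window. A leaf $v$ holds $h_v\in[0,1]^M$. A node $v$ in layer $l\in\{0,\dots,L-1\}$ computes, channel by channel,
$$h_v=\max_{i\text{ child of }v}\big(W^{(l)}h_i+b^{(l)}\big)^+\in\mathbb R^{r_l}.$$
The kernel $W^{(l)}$ and the bias $b^{(l)}$ are shared by the whole layer. The score is an affine function of the root vector.

Give each leaf capacity $M$ and each node of layer $l$ capacity $r_l$. For a partition $(A,B)$ of the leaves, let $\kappa$ be the least total capacity of a set of nodes, leaves included, that meets every path from $A$ to $B$. This is the cut weight of Levine et al. (2017, appendix C), with a sum in place of the product.

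Put $\nu=\lceil3/(w-1)\rceil$ and $q=w\nu$. Thus $q=4$ for $2\times2$ pooling. Assume that the smallest capacity $r_{\min}$ is at least $q$, and let $\kappa^-$ be the min-cut after every capacity is reduced by $q$. Then
$$(1-q/r_{\min})\,\kappa\le\kappa^-\le\kappa .$$

**Theorem 4.** *Suppose $\kappa^-\ge1$. Eq. 3 holds with $m=\kappa$ for all parameters. Eq. 4 holds with $m=\kappa^-$ on a nonempty open set of shared parameters.*

*Proof.* See appendix B.4.

### 4.4 Implications for the Distribution of Channels

By (F1), the bounds in eq. 3 survive finite linear combinations. A narrow cut therefore cannot be repaired by adding units elsewhere or by forming an ensemble.

**Corollary 5.** *Suppose a network satisfies eq. 4. Then its decision is not a finite linear combination of decisions of $m'$-split networks with $1\le m'<m$, whatever their sizes. The same holds for rectified scores.*

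To see which layer matters at which length scale, take $2\times2$ pooling and partition the image as a checkerboard with squares of side $2^l$. Each node of layer $l$ then has two children lying in $A$ and two lying in $B$. A minimal cut either removes the node or isolates two of its children. Writing $r_{-1}=M$, we get
$$\kappa=4^{L-1-l}\min\Big(r_l,\ 2\min_{0\le i\le l}4^i\,r_{l-1-i}\Big).$$
Unless an earlier layer is a bottleneck, the entanglement available at scale $2^l$ is thus set by $r_l$. Widening deeper layers does not change this cut. This is the design rule of Levine et al.

Their experiments used $M=10$ and compared the widths $(4r,4r,2r,2r,r,r)$, called wide-base, with $(r,r,2r,2r,4r,4r)$, called wide-tip. For $5\le r\le13$, for instance, the formula gives:

| Partition | Wide-base | Wide-tip |
|---|---|---|
| Squares of side 2 | $\kappa^-=256(4r-4)$ | $\kappa=256r$ |
| Squares of side 32 | $\kappa=r$ | $\kappa^-=4r-4$ |

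Each architecture therefore has an open set of parameters whose decisions no finite linear ensemble of the other can reproduce. The wide-base network has the advantage at short range, and the wide-tip network at long range.

## 5 Discussion

The relation between channel numbers, min-cuts and entanglement does not require a Tensor Network. In a ConvAC, channel numbers multiply along a cut and bound the number of Schmidt coefficients. In a rectifier network they add, and bound how slowly the coefficients can decay. A flow is realized by a corner, with one kink for each unit of flow.

The results have three limitations. They are asymptotic, with constants that depend on the parameters. They concern what an architecture can express, and do not say which corners training produces. Finally, we have not determined how much of the loss of $q$ channels in theorem 4 is necessary.

## References

H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

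R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

M. Sh. Birman, M. Z. Solomyak. Estimates of singular numbers of integral operators. *Russian Math. Surveys*, 1977.

C. de Boor, K. Höllig, S. Riemenschneider. *Box Splines*. Springer, 1993.

N. Cohen, A. Shashua. Convolutional rectifier networks as generalized tensor decompositions. *ICML*, 2016.

N. Cohen, A. Shashua. Inductive bias of deep convolutional networks through pooling geometry. *ICLR*, 2017.

S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, G. Minton. Quantum max-flow/min-cut. *J. Math. Phys.*, 2016.

D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.

F. Gesmundo, V. Lysikov, V. Steffan. Quantum max-flow in the bridge graph. arXiv:2212.09794, 2022.

W. Hackbusch. A sparse matrix arithmetic based on H-matrices, part I. *Computing*, 1999.

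M. B. Hastings. The asymptotics of quantum max-flow min-cut. *Comm. Math. Phys.*, 2017.

Y. Levine, D. Yakira, N. Cohen, A. Shashua. Deep learning and quantum entanglement: fundamental connections with implications to network design. arXiv:1704.01552, 2017.

Y. Levine, O. Sharir, N. Cohen, A. Shashua. Quantum entanglement in deep learning architectures. *Phys. Rev. Lett.*, 2019.

E. Liflyand. Lebesgue constants of multiple Fourier series. *Online J. Anal. Comb.*, 2006.

B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.*, 1973.

N. Paul. Bound on entanglement in neural quantum states. arXiv:2510.11797, 2025.

N. Razin, T. Verbin, N. Cohen. On the ability of graph neural networks to model interactions between vertices. *NeurIPS*, 2023.

S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 2010.

T. Wang, N. Paul, L. Fu. Entangling power of neural networks. arXiv:2608.05293, 2026.

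N. Yu. Quantum max-flow min-cut theorem. arXiv:2110.00905, 2021.

## Appendix A. Local Estimates

A function has *exponent $\rho>0$ near a point* if its restriction to some product neighborhood satisfies $\lambda_k\le Ck^{-\rho}$. It has *growth $\mu$ near the point* if such a restriction satisfies $\|\cdot\|_p\le C(p-1)^{-\mu}$ for all $p\in(1,2]$.

Both properties are preserved by finite linear combinations, by adding affine functions, and by the operations in (F2). If either holds near every point of a closed box, it holds on the whole box: cut the box into sufficiently small boxes and use (F1).

Throughout this appendix, $j\ge1$ and $\varphi:\mathbb R^j\to\mathbb R$ is measurable, locally bounded and positively homogeneous of degree $\sigma\in\{0,1\}$. We write
$$K(u,x';v,y')=\varphi(u-v,x',y'),\qquad D=\{u=v,\ x'=0,\ y'=0\},\qquad \gamma=\sigma+\tfrac{j+d}2 .$$
For $\sigma=1$, the ratio $\gamma/d$ equals $\beta(z)$ of eq. 2.

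### A.1 Neighboring Points

**Lemma 6.** *If $\zeta\notin T_z$ and $\epsilon>0$ is small, then $j(z+\epsilon\zeta)<j(z)$.*

*Proof.* The pieces active at $z+\epsilon\zeta$ are those active at $z$ that attain the maximum in the derivative network at $\zeta$. By induction on the units, the two derivative networks agree at $\zeta$ and on $T_z$, and all remaining pieces of a unit are equal there. Hence $T_{z+\epsilon\zeta}$ contains both $T_z$ and $\zeta$. ∎

Suppose $K$ comes from eq. 1. By homogeneity, $K$ near a point outside $D$ is a copy of $F$ near a point of smaller $j$, up to an affine function and the operations in (F2). That point can be taken arbitrarily close to $z$. All our upper bounds are inductions on $j$ based on this observation.

### A.2 A Dyadic Decomposition

**Lemma 7.**

*(i) Suppose $K$ has exponent $\rho\ne\gamma/d$ near every point outside $D$. Then it has exponent $\min(\rho,\gamma/d)$ near $0$, where $\gamma/0=\infty$.*

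*(ii) Suppose $\sigma=0$ and $K$ has growth $\mu$ near every point outside $D$. Then it has growth $\mu+1$ near $0$, and growth $\mu$ if $j>d$.*

*Proof.* Work on $Z_0=[-1,1)^{j+d}$. Let $Z_i$ be the union of the dyadic cubes of side $2^{-i}$ in $Z_0$ whose closures meet $D$. These sets decrease to a null set. Hence $K=\sum_{i\ge1}K_i$ in $L^2(Z_0)$, where $K_i$ is the restriction of $K$ to $Z_{i-1}\setminus Z_i$.

The set $Z_{i-1}\setminus Z_i$ consists of cubes of side $2^{-i}$. After dilation by $2^i$ and integer translations along $D$, each becomes one of finitely many fixed unit cubes whose closures avoid $D$. Cubes that become the same unit cube differ by equal nonzero shifts of $u$ and $v$. There are at most $C2^{id}$ of them, and they are disjoint in each of the two groups of variables.

By homogeneity, the coefficients of $K$ on a small cube are $2^{-i\gamma}$ times those on the corresponding unit cube. So (F3) and (F1) give, in cases (i) and (ii) respectively,
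$$\lambda_k(K_i)\le C2^{-i\gamma}\min\{1,(2^{id}/k)^\rho\},\qquad \|K_i\|_p\le C2^{-i(\gamma-d/p)}(p-1)^{-\mu}.$$

(i) Suppose first that $\eta=\gamma-d\rho>0$. Apply (F1) with $k_i=\lfloor k2^{-i\eta/(2\rho)}\rfloor$. Then $\sum k_i\le Ck$ and $\lambda_{1+k_i}(K_i)\le C2^{-i\eta/2}k^{-\rho}$, which gives exponent $\rho$.

Suppose instead that $\gamma<d\rho$. Choose $\eta>0$ with $(d-\eta)\rho>\gamma$. For an integer $a\ge1$, take $k_i=\lfloor2^{ad-\eta(a-i)}\rfloor$ for $i\le a$, and $k_i=0$ for $i>a$. Then $\sum k_i\le C2^{ad}$ and
$$\sum_i\lambda_{1+k_i}(K_i)\le C2^{-a\gamma}\sum_{i\le a}2^{-(a-i)((d-\eta)\rho-\gamma)}+C\sum_{i>a}2^{-i\gamma}\le C2^{-a\gamma}.$$
This gives exponent $\gamma/d$.

(ii) Here $\gamma-d/p=\frac{j-d}2+d(1-\frac1p)$. This is always at least $(p-1)/2$, and it is at least $1/2$ if $j>d$. Sum the geometric series. ∎

### A.3 Finite Differences

Write $\Delta_a\varphi=\varphi-\varphi(\cdot-a)$.

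**Lemma 8.** *Let $\varphi$ be continuous and piecewise linear, with $\sigma=1$. There are vectors $a_1,\dots,a_s$ in an open half-space such that $G=\prod_i\Delta_{a_i}^2\varphi$ has compact support. If $G=0$, then $\varphi$ is a finite linear combination of its translates by nonzero vectors, and every compactly supported combination of its translates is zero.*

*Proof.* Choose finitely many hyperplanes through $0$, with intersection $\{0\}$, such that $\varphi$ is linear on each chamber. Let the $a_i$ span the lines of this arrangement, which for $j=1$ means the whole space. Choose their signs so that they lie in an open half-space.

Let $R=1+2\sum|a_i|$. If $|\xi|$ is large, the hyperplanes that meet the ball of radius $R$ about $\xi$ have a nonzero common intersection. Otherwise their normals would span, forcing $|\xi|\le CR$. This intersection contains some $a_i$. So $\varphi$ is affine on every segment in the ball parallel to $a_i$, and $G(\xi)=0$.

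Suppose $G=0$, and expand the product. By the half-space condition, the only term with zero shift is $\varphi$ itself, which proves the first assertion. Any compactly supported combination of translates is also annihilated by $\prod_i\Delta_{a_i}^2$. Its Fourier transform therefore vanishes almost everywhere. ∎

**Lemma 9.** *Let $\varphi$ be continuous, with $\sigma=1$ and $d\ge1$. Suppose a finite combination $G=\sum_ic_i\varphi(\cdot-a_i)$ is nonzero and compactly supported. Then $\lambda_k(K)\ge ck^{-\gamma/d}$ on every box around $0$.*

*Proof.* By homogeneity, $\delta G(\cdot/\delta)=\sum_ic_i\varphi(\cdot-\delta a_i)$. Let $K_\delta$ be the associated kernel on a smaller box around $0$. For small $\delta$, it is a fixed combination of restricted translates of $K$. So $\lambda_{Ck}(K_\delta)\le C\lambda_k(K)$ for some integer $C$ independent of $\delta$.

Choose a box on which $G(u-v,x',y')$ is nonzero in $L^2$. Translate it by adding the same vector of $R\mathbb Z^d$ to $u$ and $v$. For large $R$, the blocks that pair different translates vanish, since $G$ has compact support. After scaling by $\delta$, at least $c\delta^{-d}$ translates fit in the domain of $K_\delta$. By (F2) and (F3), $K_\delta$ has at least $c\delta^{-d}$ coefficients of size at least $c\delta^\gamma$. Take $\delta$ to be a small multiple of $k^{-1/d}$. ∎

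### A.4 Corners That Carry a Flow

An interior point $z^*=(x^*,y^*)$ of $\Omega$ is a *flow point of order $m$* if, near it,
$$g=s_m,\qquad s_i=t_i+\sum_{l<i}c_{il}s_l^+\quad(1\le i\le m),\qquad t=U(x-x^*)+V(y-y^*),\tag{5}$$
and the following two conditions hold:

- the matrices $U$ and $V$ have rank $m$;
- for each $l<m$ there is an $i>l$ with $c_{il}\ne0$.

**Lemma 10.** *A network with a flow point of order $m$ satisfies eq. 4.*

*Proof.* Choose coordinates with $t=u-v$. Near $z^*$, the functions $f$ and $\chi$ are kernels $K$ with $j=d=m$. They are given by $\varphi_1(t)=s_m^+$ and $\varphi_0(t)=\mathbf 1[s_m>0]$.

*The Fourier transform.* Put $a_l^-=e_l$ and $a_l^+=e_l-\sum_{i>l}c_{il}e_i$. The map $s\mapsto t=\sum_ls_la_l^{\operatorname{sign}s_l}$ is a piecewise linear bijection with Jacobian one. So the measure $\varphi_\sigma\,dt$ is a sum, over the signs of $s_1,\dots,s_{m-1}$, of convolutions of $m$ measures on linearly independent rays. The last ray has direction $e_m$ and density $s^\sigma$, and the others have density one.

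The operator $\Delta_{\tau a}$ turns the measure on the ray $\pm\mathbb R_+a$ into $\pm$ the measure on the segment $[0,\tau]a$. A ray with density $s$ is the convolution of two rays with density one. Apply one difference $\Delta_{\tau_aa}$ for each $a$ in the list consisting of all $a_l^\pm$ with $l<m$ and of $1+\sigma$ copies of $e_m$. The result $G$ is compactly supported, and
$$|\widehat G(\xi)|=\frac1{|\xi_m|^{1+\sigma}}\prod_{l<m}\Big|\frac1{\xi_l-\eta_l}-\frac1{\xi_l}\Big|\ \prod_a\big|1-e^{-\mathrm i\tau_a\,a\cdot\xi}\big|,\qquad \eta_l=\sum_{i>l}c_{il}\xi_i .\tag{6}$$
No $\eta_l$ vanishes identically, so $G\ne0$ for positive steps $\tau_a$. For $\sigma=1$, lemma 9 gives the first bound in eq. 4.

*The decision.* Let $\sigma=0$. Fix a small cube $Q\subset\mathbb R^m$ of side $\ell$ around $0$. Fix $\tau_0>0$ so small that $G$ is supported in $[-\ell,\ell]^m$ whenever all $\tau_a\le\tau_0$. For $\theta\in\mathbb R^m$, consider on $Q\times Q$ the kernel
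$$\sum_{b\in\{-1,0,1\}^m}e^{-\mathrm i\ell\,b\cdot\theta}\,G(u-v+\ell b).$$
It is a combination of boundedly many small translates of $\varphi_0(u-v)$, with bounded coefficients. Its $p$-norm is therefore at most $C\|\chi\|_p$.

The functions $e^{\mathrm i\xi\cdot v}$ with $\xi\in\theta+\frac{2\pi}\ell\mathbb Z^m$ form an orthogonal eigenbasis of this kernel, with eigenvalues $\widehat G(\xi)$. Averaging over $\theta$ gives
$$\int|\widehat G(\xi)|^p\,d\xi\le C\|\chi\|_p^p .$$

Restrict the integral to the region $\Gamma=\{\xi_1\ge1,\ \xi_{l+1}\ge\Lambda\xi_l\text{ for all }l<m\}$, where $\Lambda$ is a large constant. There each $\eta_l$ is dominated by its last nonzero term, so $|\eta_l|\ge2\xi_l$. It follows that $|a\cdot\xi|\ge1$ for every $a$ in the list, and that the $l$-th factor in the first product of eq. 6 is at least $2/(3\xi_l)$.

Now average independently over each $\tau_a\in[0,\tau_0]$. For $|\omega|\ge1$, the average of $|1-e^{-\mathrm i\tau\omega}|^p$ is at least $1-\frac{\sin\tau_0\omega}{\tau_0\omega}\ge c$. Hence
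$$\|\chi\|_p^p\ge c\int_\Gamma\prod_{l\le m}\xi_l^{-p}\,d\xi=c\,\frac{\Lambda^{-(p-1)m(m-1)/2}}{m!\,(p-1)^m}.$$
This is the second bound in eq. 4. ∎

**Stability.** In the constructions below, every comparison in the network is strict at $z^*$, apart from the $m$ kinks $s_i=0$. For nearby parameters, eq. 5 therefore still holds around $z^*$, with $t$ affine in the input. The rank and nonvanishing conditions are open. Since $U$ has rank $m$, the map $t$ has a zero close to $z^*$. So nearby parameters also have a flow point of order $m$.

## Appendix B. Deferred Proofs

### B.1 The Decay Exponent

*Proof (of theorem 1).* The lower bound follows from lemma 9 at a minimizing corner, together with eq. 1, (F1), (F2) and (F4).

For the upper bound, general position gives an open set $O\supset\Omega$ that meets only cells which meet the interior of $\Omega$. Fix $0<\rho<\beta$. We show by induction on $j(z)$ that $F$ has exponent $\rho$ near every $z\in O$.

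If $j=0$, then $F$ is affine near $z$. If $j\ge1$, then lemma 6 and the induction hypothesis show that $K$ has exponent $\rho$ near every point outside $D$. There are two cases.

- If $z$ is a corner, then $\gamma/d\ge\beta>\rho$, and lemma 7(i) applies.
- If $z$ is not a corner, then $G=0$ in lemma 8. So $K$ near $0$ is a finite combination of copies of $K$ near points outside $D$, and again has exponent $\rho$.

Compactness of $\Omega$ completes the proof. ∎

### B.2 Upper Bound from a Cut

*Proof (of theorem 2).* We first show that $d\le m$ at every point. Let $T_0\subset T$ be the subspace on which the derivatives of all messages vanish. It has codimension at most $m$ in $T$.

Take $t=(t_x,t_y)\in T_0$, and run the derivative network on $(t_x,0)$. By induction on the units, every piece on the side of $x$ has the same value as at $t$, and every piece on the side of $y$ is zero. So $(t_x,0)\in T$, and hence also $(0,t_y)\in T$. Thus $T_0\subset(T\cap\mathbb R^A)\oplus(T\cap\mathbb R^B)$, which gives $d\le m$.

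*The rectified score.* Let $\rho_0=1+1/m$, and fix $\rho_1$ with $\rho_0<\rho_1<1+1/(m-1)$, reading $1/0$ as $\infty$. Points with $j=0$ have every exponent. We proceed by induction on $j$, using lemma 6, lemma 7(i) and eq. 2.

- If $j<m$, then $\beta(z)>\rho_1$, so $f$ has exponent $\rho_1$ near $z$.
- If $j=m$, then $\beta(z)$ equals $\rho_0$ or exceeds $\rho_1$. Lemma 7(i) with $\rho=\rho_1$ gives exponent at least $\rho_0$.
- If $j>m$, then $j>d$, so $\beta(z)>\rho_0$. Lemma 7(i) with $\rho=\rho_0$ gives exponent $\rho_0$.

*The decision.* If $g(z)\ne0$, then $\chi$ is constant near $z$. If $g(z)=0$, then both pieces of $f$ are active, so $g'$ vanishes on $T$. In that case $\chi(z+\zeta)=\mathbf 1[g'(\zeta)>0]$ is constant if $j=0$, and is otherwise a kernel $K$ with $\sigma=0$.

By lemmas 6 and 7(ii), $\chi$ has growth $\min(j,m)$ near every point. Indeed, each step of the induction adds at most one, and it adds nothing once $j>m\ge d$. So $\|\chi\|_p\le C(p-1)^{-m}$. Raising this to the power $p$ gives eq. 3, since $(p-1)^{-m(p-1)}$ is bounded. ∎

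### B.3 Arbitrary Graphs

*Proof (of theorem 3).*

*Upper bound.* Take a minimal cut $(S_A,S_B)$. Let $R_A$ consist of $A$ and all vertices reachable from $A$ while avoiding $S_A$. Define $R_B$ in the same way. These two sets are disjoint.

Let the side of $x$ compute a copy of every unit outside $R_B$, and the side of $y$ a copy of every unit outside $R_A$. For each unit $v\in S_A$, the side of $x$ sends $\sum_{u\in R_A}W_{vu}h_u$. For each input in $A\cap S_A$, it sends that input. The side of $y$ acts symmetrically.

Every edge leaving $R_A$ ends in $S_A$ or starts in $A\cap S_A$, and likewise for $R_B$. So these messages suffice for both sides to compute their units in topological order. Thus $f$ is computed by a $\kappa$-split network, and theorem 2 applies.

*A maximal flow.* Take one copy of the graph and one copy with reversed edges. Add an edge from each vertex in the first copy to the same vertex in the second. Cuts are exactly the vertex sets that separate $A$ in the first copy from $B$ in the second.

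Menger's theorem now gives units $v_1,\dots,v_\kappa$, listed in topological order, that are joined to $A$ by $\kappa$ vertex-disjoint directed paths, and likewise to $B$. Extend the two paths that end at $v_\kappa$ along a path to $o$. The new vertices come after $v_\kappa$, so each of the two families stays disjoint. We may thus assume that $v_\kappa=o$.

*Lower bound.* Fix an interior point $z^*$. Given the weights, choose the biases in topological order so that the pre-activation at $z^*$ is $0$ in $v_1,\dots,v_\kappa$ and $1$ in all other units. The pre-activations $s_i$ of the units $v_i$ then satisfy eq. 5.

The coefficient $c_{il}$ is the sum of weight products over paths from $v_l$ to $v_i$ with no $v_{i'}$ in their interior. Every $v_l$ with $l<\kappa$ has a path to $o$. So some $c_{il}$ with $i>l$ is a nonzero polynomial in the weights.

The entries of $(I-(c_{il}))^{-1}U$ are the sums of weight products over all paths from an input in $A$ to a unit $v_i$. By the lemma of Lindström (1973), each $\kappa\times\kappa$ minor of this matrix is a signed sum over systems of vertex-disjoint paths. Different systems give different monomials, and one system exists. So some minor is a nonzero polynomial. The same holds for $V$.

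For almost all weights, $z^*$ is therefore a flow point of order $\kappa$. Lemma 10 and stability give eq. 4 on an open set as claimed.

The formula for $\mathrm{sep}_\varepsilon$ follows from $\sum_{k>R}\lambda_k^2=\Theta(R^{-1-2/\kappa})$. The formula for $S_\alpha$ follows by taking $p=2\alpha$. ∎

### B.4 Shared Convolutions with Max Pooling

*Proof (of theorem 4).*

**Upper bound.** Remove a minimal cut from the tree. Each remaining component contains leaves of at most one side. Assign it to that side, or arbitrarily if it contains no leaves. Going down from the root, assign each cut node to the side of its parent. The root, if cut, is assigned arbitrarily.

At an internal cut node of layer $l$, the opposite side convolves and pools its own children and sends the $r_l$ results. At a cut leaf, at most $M$ inputs are sent. Nothing else crosses between the sides. The network is thus $\kappa$-split, and theorem 2 applies.

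For the lower bound we construct a flow point of order $m=\kappa^-$. The kernels cannot depend on position, so the routing of the flow must be imposed by the input. Until the last step we omit biases and rectifiers, and take $h_v=\max_iW^{(l)}h_i$ with real inputs.

**The pooling pattern.** By the max-flow min-cut theorem with node capacities, there is an integer flow of value $m$ from $A$ to $B$ within the reduced capacities. We may assume that no edge carries flow in both directions. Let $n_v$ be the flow on the edge above $v$, with $n_v=0$ at the root. Say that $v$ has *type A* if this flow goes up and *type B* if it goes down.

Decompose the flow into $m$ paths, each of which *turns* at its highest node. Mark one path whose turning node $v^*$ lies in the highest layer. At each internal node $v$, arrange the channels as follows.

- The first $n_v+q$ channels are *transit* channels. Each child owns an interval of them. The interval has one channel for each path that uses both the edge above that child and the edge above $v$, and $\nu$ further *spare* channels.
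- Next comes one *tie* channel for each unmarked path that turns at $v$. Each tie channel is owned by one child of type A and one of type B. A child owns as many of them as it has unmarked paths turning at $v$. Listing the children of each type consecutively, we make these an interval.
- The remaining channels are *idle*.

The reduced capacities ensure that all this fits. There are $m-1$ tie channels in total. The set $I_i$ owned by a child $i$ is a union of at most two intervals, and $|I_i|\le n_i+\nu$.

An input *follows the pattern* at $v$ if three conditions hold. In each owned channel, the owners' values strictly exceed those of the other children. In each idle channel, the first child's value strictly exceeds the others. In each tie channel, the two owners' values are equal.

Let $C_v$ be the set of inputs below $v$ that follow the pattern at $v$ and at all internal nodes below it. It is a convex cone on which $h_v$ is linear.

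**Realizing the pattern.** We choose the kernels layer by layer, with all entries algebraically independent over $\mathbb Q$, so that
$$\text{the first }n_v+q\text{ coordinates of }h_v\text{ map }C_v\text{ onto }\mathbb R^{n_v+q}.\tag{7}$$
For leaves this holds because $n_v+q\le M$.

Suppose that eq. 7 holds for the children of $v$. Consider the convex cone in $\prod_iC_i$ on which the strict inequalities at $v$ hold. Map it to $\bigoplus_i\mathbb R^{I_i}$ by listing each child's values in its own channels. It suffices to make this map onto, since we can then impose the ties and prescribe the transit values. The image is a convex cone. So it suffices to come close enough to each of the finitely many targets $\pm e_1,\pm e_2,\dots$.

Fix a target. Let $\omega_i(c)=\prod_{c'\in I_i}(c-c')$, with one root doubled in each interval of odd length. Then $\omega_i$ vanishes on $I_i$ and is positive at all other integers, as in the evenness condition of Gale (1963).

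Let $P_i$ be the polynomial of degree less than $|I_i|$ that interpolates the target on $I_i$, minus $\Lambda_i\omega_i$. Take $\Lambda_1$ large and the other $\Lambda_i$ much larger. The values $P_i(c)$ then satisfy all the strict inequalities. Since $q\ge\nu+3$, we have $\deg P_i\le|I_i|+2<n_i+q$. Write
$$P_i(c)=\sum_{a=1}^{n_i+q}P_{ia}\,c^{a-1}.$$

Take the kernel $W_{ca}=\epsilon^ac^{a-1}$. By eq. 7 there is a point of $C_i$ whose first $n_i+q$ outputs are $\epsilon^{-a}P_{ia}$. We may take it to be a fixed preimage of $0$ plus a nonnegative combination of fixed preimages of the vectors $\pm e_a$. All its outputs are then $O(\epsilon^{-(n_i+q)})$, and so
$$(Wh_i)_c=P_i(c)+O(\epsilon).$$
One small $\epsilon$ works for all nodes of the layer and all targets. With the same input points, every kernel in a neighborhood of $W$ also works. Choose one whose entries are algebraically independent over the field generated by the earlier kernels.

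This proves eq. 7, and in particular $C_{\mathrm{root}}$ is nonempty. Choose the weights of the score algebraically independent over all the kernels as well.

**The flow point.** Let $z^*$ be the center of $\Omega$ plus a small positive multiple of a point of $C_{\mathrm{root}}$. Choose the shared biases so that all convolution outputs equal $1$ at the center of $\Omega$. Near the center the rectifiers act as the identity, and the network is the one above, shifted by constants. Choose the bias of the score so that $g(z^*)=0$.

In each tie channel, write $\max(\alpha,\alpha')=\alpha'+s^+$ with $s=\alpha-\alpha'$, where $\alpha'$ is the value of the type B owner. List these differences from the bottom up as $s_1,\dots,s_{m-1}$, and put $s_m=g$. Then eq. 5 holds. The forms $t_i$ are computed by the linear network in which each channel takes the value of its winner, with ties going to the type B owner.

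For $l<m$, the coefficient $c_{ml}$ is a sum of products of weights, all with a plus sign, over the routes from the $l$-th tie channel to the score. The spare channels provide such a route. So $c_{ml}\ne0$ by algebraic independence.

It remains to show that $U$ has rank $m$. Work in the linear network with $y=0$. We claim that the following functions of $x$ are linearly independent: the tie forms at and below $v$, together with the $n_v$ non-spare transit outputs of $v$ if $v$ has type A. For a leaf, these outputs mean its first $n_v$ coordinates, and the claim is clear.

Let $i$ be a child of $v$ of type A. By induction, the inputs below $i$ that annihilate the tie forms at and below $i$ give a space of outputs of dimension at least $n_i$. This space is defined over the field generated by the lower kernels. So any $n_i$ rows of the current kernel are independent on it. We can thus set the values of $i$ in any $n_i$ channels at will, without affecting lower tie forms or other children.

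Each tie channel at $v$ has exactly one owner of type A. If $v$ has type A, the same holds for each non-spare transit channel. A child $i$ owns at most $n_i$ of these channels. This proves the claim, and so $t_1,\dots,t_{m-1}$ are independent functions of $x$.

At $v^*$, the type A child on the marked path owns only $n_i-1$ such channels. So some $x$ supported below this child annihilates all tie forms at and below $v^*$, and gives a nonzero value in a spare channel. It also annihilates the other tie forms, because no path turns above $v^*$.

We may choose this $x$ over the field generated by the kernels used so far. No row of the next kernel then annihilates the nonzero output of $v^*$. Repeating this argument, the output stays nonzero in the spare channels up to the root, and gives $t_m\ne0$. Hence $U$ has rank $m$.

The argument did not use which owner wins a tie. Exchanging the types shows that $V$ has rank $m$ too. So $z^*$ is a flow point of order $\kappa^-$, and lemma 10 and stability complete the proof. ∎
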